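\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{coll}{Corollary}

\newcommand{\K}{\mathcal{K}}
\newcommand{\Rt}{\mathcal{R}}
\newcommand{\Et}{\mathcal{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\vv}{\mathbf{v}}

\begin{document}

\title{Differentially Private Nonconvex Federated Learning with Compressible Gradients: Nearly Optimal Rates with a Trusted Server}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bounding and sparsifying local updates improves user-level private federated learning in practice. We determine how much the structure of local gradients can help. Suppose that the gradients of $N$ agents lie in a known symmetric convex body $\K$, and that the server is trusted. For every $\K$, one quantity defined by the covering numbers of $\K$ gives two optimal rates for nonconvex losses, up to logarithmic factors. The first is the excess empirical loss over a Euclidean ball, under $\epsilon$-DP or $(\epsilon,\delta)$-DP with small $\delta$. The second is the gradient norm under $\epsilon$-DP, for smooth losses whose smoothness and initial gap bounds are not too small. For gradients bounded in $l_1$ norm, both rates are $\tilde\Theta(\min\{1/\sqrt{N\epsilon},\sqrt d/(N\epsilon)\})$. The previous nearly dimension-free rates were $(N\epsilon)^{-1/4}$ for the gradient norm under $(\epsilon,\delta)$-DP and $(N\epsilon)^{-1/3}$ for convex excess loss under $\epsilon$-DP. Our general algorithm takes exponential time. We also give two Gaussian-noise methods with no dependence on the model size $d$. One is efficient and needs exactly sparse gradients. The other allows dense gradients and needs a known finite set of possible records. Both are nearly optimal in high dimension, the first when the problem constants are of order one.
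\end{abstract}

\section{Introduction}

User-level differential privacy (DP) protects the whole dataset of each participant in federated learning (FL) \cite{dpfedavg}. Its price is a loss of accuracy, and the standard bounds on this loss grow with the number $d$ of parameters. Cheng et al.~\cite{cheng} trace the loss to the size of the local updates. They keep each update inside a Euclidean ball by regularization and zero out most of its coordinates. Their experiments show clear gains. Their rate for the squared gradient norm is $\tilde O(\sqrt d/(N\epsilon))$, which does not improve with sparsity. This leaves a basic question: \emph{which property of the local gradients sets the cost of privacy when the loss is nonconvex?}

Later work gives partial answers. Variance reduction reaches gradient norm $\tilde O((\sqrt d/(N\epsilon))^{2/3})$ \cite{arora,tran}, and an exponential-time warm start reaches $\tilde O(d^{2/3}/(N\epsilon))$ \cite{luw}. For $s$-sparse gradients, Ghazi et al.~\cite{ghazi} obtain $\tilde O(s^{1/8}/(N\epsilon)^{1/4})$. They leave open the optimal nonconvex rate, and also the optimal convex rate under pure DP.

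We answer the question for an arbitrary symmetric convex body $\K$ of possible gradients. Let $e_k$ be the smallest radius at which $2^{k-1}$ Euclidean balls cover $\K$, and define
\begin{equation}\label{rate}
\Rt=\max_{1\le k\le n}\frac{k\,e_k}{n},\qquad n=\lfloor N\epsilon\rfloor .
\end{equation}
Our contributions are the following.
\begin{itemize}
\item For every $\K$, the optimal excess loss over a Euclidean ball of radius $R$ is $R\,\Rt$, up to a factor $O(\log^2(2n))$. This holds for nonconvex losses and all $0\le\delta\le\epsilon/10$.
\item For every $\K$, the optimal gradient norm under $\epsilon$-DP is $\Rt$, up to logarithmic factors. Here the smoothness bound $L$, the initial gap bound $\Delta$ and the radius $G$ of $\K$ satisfy $L\Delta\ge G^2$. The lower bound uses convex losses, so nonconvexity costs only logarithms.
\item Under $(\epsilon,\delta)$-DP, Gaussian noise gives gradient norm $\tilde O(s^{1/4}/\sqrt{N\epsilon})$ for smooth losses with exactly $s$-sparse gradients. The same rate holds for dense bounded gradients if each record has $s$ bits and the loss is known and bounded below. Both bounds are tight up to $\ln^{1/4}(1/\delta)$ in the high-dimensional regimes given after Theorem~\ref{lower2}.
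\end{itemize}
The first two results use a trusted server with unlimited computation. Table~\ref{tab} compares the rates for sparse gradients.

\begin{table}[h]
\centering
\begin{tabular}{@{}lll@{}}
\toprule
Task & Previous \cite{ghazi,luw} & This paper\\
\midrule
Excess loss, $\epsilon$-DP & $\min\{(s/n)^{1/3},\ d/n\}$, convex & $\min\{\sqrt{s/n},\ \sqrt{sd}/n\}$, nonconvex\\
Gradient norm, $\epsilon$-DP & --- & $\min\{\sqrt{s/n},\ \sqrt{sd}/n\}$\\
Gradient norm, $(\epsilon,\delta)$-DP & $\min\{s^{1/8}/n^{1/4},\ (\sqrt d/n)^{2/3},\ d^{2/3}/n\}$ & $\min\{s^{1/4}/\sqrt n,\ \sqrt{sd}/n\}$\\
\bottomrule
\end{tabular}
\caption{Upper bounds for $s$-sparse gradients, omitting logarithms and problem constants.}
\label{tab}
\end{table}

\section{Related Work}

The closest work is \cite{ghazi}. It determines the rates of private mean estimation for sparse vectors up to logarithms. Our upper bounds under pure DP have the same order as its mean estimation rates. For dense gradients, the exponential mechanism gives excess loss $\tilde O(d/(N\epsilon))$, which is tight for nonconvex losses even under approximate DP \cite{bst,gtu,glot}. This is the case of our first result in which $\K$ is a Euclidean ball.

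Rates that adapt to an arbitrary set have been studied for linear queries. Hardt and Talwar \cite{ht} use packing arguments, and B{\l}asiok et al.~\cite{bbns} use chaining to obtain expressions similar to Eq.~\ref{rate}. Their chaining decomposes the data vectors, which relies on linearity. Ours decomposes the space of model updates, and the duality theorem of Artstein, Milman and Szarek \cite{ams} connects the two. Our outer loop is an approximate version of the proof of Ekeland's principle \cite{ekeland}. Shrinking regions of this kind are familiar from convex optimization \cite{az,fkt}.

Our Gaussian-noise results build on two known ideas. The effect of noise can be controlled by the trace of the Hessian \cite{mmz,dpzero}, and we observe that sparse gradients force a small trace. Private multiplicative weights \cite{hr} has been extended to convex minimization \cite{ullman}, and we use it to find stationary points of nonconvex losses. The matching lower bound combines the block-diagonal construction of \cite{ghazi} with the fingerprinting lemma \cite{bsu}.

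\section{Preliminary}

We write $\|\cdot\|$ for the Euclidean norm and $B_p$ for the unit $l_p$ ball in $\mathbb R^d$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants.

\subsection{Federated Learning}

Agent $i$ has a continuously differentiable loss $f_i:\mathbb R^d\to\mathbb R$. The global loss is $f=\frac1N\sum_{i=1}^Nf_i$, and $\w^0$ is a public initial model. Each result states which of the following assumptions it uses.

\begin{assum}[Gradient Set]\label{a1}
There is a known convex body $\K=-\K$ such that $\nabla f_i(\w)\in\K$ for all $i$ and $\w$. We put $G=\max_{\g\in\K}\|\g\|$.
\end{assum}

Define the norm $\|\vv\|_*=\max_{\g\in\K}\langle\g,\vv\rangle$. Assumption~\ref{a1} is equivalent to
\begin{equation}\label{lip}
|f_i(\w)-f_i(\y)|\le\|\w-\y\|_*\quad\text{for all }i,\w,\y .
\end{equation}

\begin{assum}[Smoothness and Gap]\label{a2}
$\nabla f$ is $L$-Lipschitz in the Euclidean norm, and $f(\w^0)-\inf f\le\Delta$.
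\end{assum}

\begin{assum}[Sparse Gradients]\label{a3}
Each $f_i$ is an average of record losses. The gradient of each record loss is $L$-Lipschitz, has norm at most $G$, and has at most $s$ nonzero entries at every point. Its support may vary with the point.
\end{assum}

\begin{assum}[Finite Record Set]\label{a4}
Each $f_i$ is an average of losses $\ell(\cdot,x)$ over records $x$ from a known finite set $\X$, where $|\X|\ge2$. Each $\ell(\cdot,x)$ is known, continuously differentiable and bounded below, and its gradient has norm at most $G$.
\end{assum}

\subsection{Differential Privacy}

\begin{definition}[User-level DP]
Two inputs are adjacent if they differ in the data of one agent. An algorithm $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(\mathcal D)\in U]\le e^\epsilon\Pr[\mathcal M(\mathcal D')\in U]+\delta$ for all adjacent $\mathcal D,\mathcal D'$ and all events $U$. When $\delta=0$ it is $\epsilon$-DP.
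\end{definition}

Throughout, $N$ is public, $0<\epsilon\le1$ and $n=\lfloor N\epsilon\rfloor\ge1$. We use basic composition and group privacy \cite{dr}. Group privacy says that if two inputs differ in $m$ agents, the probabilities $P,P'$ of any event satisfy $P\le e^{m\epsilon}(P'+m\delta)$. We also use two standard mechanisms.

\begin{lemma}[Exponential Mechanism \cite{mt,dr}]\label{exp}
Suppose that each of $M$ candidates has a score that changes by at most $\tau$ between adjacent inputs. Sampling a candidate with probability proportional to $\exp(-\epsilon\cdot\mathrm{score}/(2\tau))$ is $\epsilon$-DP. With probability at least $1-e^{-t}$, its score exceeds the minimum by at most $2\tau(\ln M+t)/\epsilon$.
\end{lemma}

\begin{lemma}[Gaussian Mechanism \cite{bs}]\label{gauss}
Let $0<\delta\le1/2$ and $\chi=4\sqrt{\ln(1/\delta)}/(N\epsilon)$. Suppose that in each of $T$ adaptive rounds every agent contributes a vector of norm at most $G$. Releasing each average with independent noise $\mathcal N(0,TG^2\chi^2\mathbf I)$ is $(\epsilon,\delta)$-DP.
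\end{lemma}

\subsection{Metric Entropy}

The numbers $e_k$ describe the gradients. Their counterparts for the updates are the numbers $e_k^*$, where $e_k^*$ is the smallest radius at which $2^{k-1}$ closed $\|\cdot\|_*$-balls cover $B_2$. By symmetry, $e_1=e_1^*=G$.

\begin{lemma}[Duality of Entropy \cite{ams}]\label{dual}
There are universal constants $C_1,C_2\ge1$, with $C_2$ a power of two, such that $e^*_{C_2k}\le C_1e_k$ and $e_{C_2k}\le C_1e^*_k$ for every symmetric convex body $\K$ and every $k\ge1$.
\end{lemma}

For $k\ge C_2$ this gives $ke_k^*\le2C_1C_2\lfloor k/C_2\rfloor e_{\lfloor k/C_2\rfloor}$, and for $k<C_2$ we have $ke_k^*\le C_2e_1$. The same holds with the two sequences exchanged. Therefore
\begin{equation}\label{dualrate}
\max_{1\le k\le n}ke^*_k/n\asymp\Rt .
\end{equation}
Put $J=\lfloor\log_2n\rfloor$, $r_j=e^*_{2^j}$ and $a_j=\sqrt{2^jr_j}$. Our upper bounds are stated in terms of
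\begin{equation}\label{Edef}
\Et=\frac1n\Big(\sum_{j=0}^Ja_j\Big)^2\lesssim(J+1)^2\,\Rt .
\end{equation}

\section{Methodology}

Consider choosing an update of norm at most $S$. A direct approach applies the exponential mechanism to a net of $2^{k-1}$ updates. By Eq.~\ref{lip} and Lemma~\ref{exp}, its error is of order
\[
S\,e_k^*+\frac{SG\,k}{N\epsilon}.
\]
The first term comes from coarsening the update and the second from privacy. For an $l_1$ ball of gradients, $e_k^*$ is about $G/\sqrt k$, and the best $k$ gives the exponent $1/3$.

The second term is wasteful. It charges the full sensitivity $SG/N$ for all $k$ bits of the update. Once the leading bits are fixed, the remaining candidates are close in $\|\cdot\|_*$, so no agent can strongly prefer one to another. Later bits can therefore be chosen at a much lower cost.

\subsection{Coarse-to-Fine Update Selection}

For each $1\le j\le J$, fix a public covering of $B_2$ by $2^{2^j-1}$ closed $\|\cdot\|_*$-balls of radius $r_j$.

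\medskip\noindent\textbf{Algorithm 1:} $\mathrm{Select}(\w,S,\lambda,\epsilon')$, for a center $\w$, radius $S$, penalty $\lambda\ge0$ and budget $\epsilon'\le\epsilon$.
\begin{enumerate}
\item Let $h(\y)=f(\y)+\lambda\|\y-\w\|$ and $A_0=\w+SB_2$.
\item For $j=1,\dots,J$, scale the $j$-th covering by $S$ and translate it by $\w$. The candidates are the nonempty intersections of its balls with $A_{j-1}$. Choose $A_j$ among them, giving a candidate $A$ probability proportional to
\[
\exp\Big(-\frac{N\epsilon_j}{8Sr_{j-1}}\min_Ah\Big),\qquad\text{where }\epsilon_j=\frac{\epsilon'a_{j-1}}{a_0+\dots+a_J}.
\]
\item Return the point of $A_J$ closest to $\w$ in the Euclidean norm.
\end{enumerate}

Every $A_j$ is compact and convex, with $\|\cdot\|_*$-diameter at most $2Sr_j$. A cell is scored by the minimum of $h$ over the whole cell, so the intermediate levels introduce no coarsening error. When $\K$ is an $l_1$ ball, the covering balls are cubes. The early levels then locate the few large coordinates of the update, and the last step sets to zero every coordinate whose sign is still undetermined.

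\subsection{Shrinking Bounded Updates}

To find a stationary point, we repeat the selection while halving the bound on the update.

\medskip\noindent\textbf{Algorithm 2:} for a failure probability $\beta\in(0,1]$.
\begin{enumerate}
\item Let $T=\lceil\log_2(2+L\Delta/\Et^2)\rceil$, $u=\ln(eT/\beta)$ and $\gamma=36\,uT\Et$.
\item For $t=1,\dots,T$, let $S_t=2^{-t}\Delta/\gamma$ and $\w^t=\mathrm{Select}(\w^{t-1},S_t,2\gamma t,\epsilon/T)$.
\item Return $\w^T$.
\end{enumerate}

\subsection{Two Methods with Gaussian Noise}

In both methods, the agents upload their gradients at $\w^t$ in rounds $t=0,\dots,T-1$. The server uses only
\[
\hat\g_t=\nabla f(\w^t)+\sigma Z_t,\qquad Z_t\sim\mathcal N(0,\mathbf I),\qquad\sigma^2=TG^2\chi^2 .
\]
It returns a uniformly random one of $\w^0,\dots,\w^{T-1}$.

\medskip\noindent\textbf{Algorithm 3} (Assumptions~\ref{a2} and~\ref{a3}). Let $T=\lceil\sqrt{L\Delta}/(G\chi\sqrt s)\rceil$ and $\w^{t+1}=\w^t-\hat\g_t/L$. This is ordinary noisy gradient descent.

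\medskip\noindent\textbf{Algorithm 4} (Assumption~\ref{a4}). Let $T=\lceil\sqrt{\ln|\X|}/\chi\rceil$ and $\zeta=G\chi\sqrt{\ln|\X|}/2$. The server keeps a distribution $\pi_t$ on $\X$, which is initially uniform. In each round, including round $0$, it chooses a model $\w^t$ with
\[
\Big\|\sum_x\pi_t(x)\nabla\ell(\w^t,x)\Big\|\le\zeta .
\]
Such a point exists because the mixture is differentiable and bounded below \cite{ekeland}. After receiving $\hat\g_t$, the server sets
\[
\pi_{t+1}(x)\propto\pi_t(x)\exp\big(\langle\nabla\ell(\w^t,x),\hat\g_t\rangle/G^2\big).
\]
This method stores $|\X|$ weights. The noise acts on these weights and is never added to the model.

\section{Theoretical Results}

\subsection{Privacy Analysis}

\begin{theorem}[Privacy Guarantee]\label{priv}
Under Assumption~\ref{a1}, Algorithm 1 is $\epsilon'$-DP and Algorithm 2 is $\epsilon$-DP. Under their stated assumptions, Algorithms 3 and 4 are $(\epsilon,\delta)$-DP for $0<\delta\le1/2$.
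\end{theorem}

\begin{proof}
Condition on $A_{j-1}$ and fix a point $\y_0$ in it. Subtracting $f(\y_0)$ from every score leaves the sampling probabilities unchanged. For $\y\in A_{j-1}$, Eq.~\ref{lip} shows that replacing one agent changes $f(\y)-f(\y_0)$ by at most
\[
2\|\y-\y_0\|_*/N\le4Sr_{j-1}/N .
\]
The penalty does not depend on the data, so the same bound holds for each shifted score $\min_Ah-f(\y_0)$. By Lemma~\ref{exp}, level $j$ is $\epsilon_j$-DP. The claims for Algorithms 1 and 2 follow by composition. Algorithms 3 and 4 are covered by Lemma~\ref{gauss}.
\end{proof}

\subsection{Convergence Analysis}

\begin{theorem}[Excess Loss]\label{loss}
Under Assumption~\ref{a1}, for every $u\ge1$, the output $\hat\w$ of Algorithm 1 satisfies
\[
h(\hat\w)-\min_{A_0}h\le36\,u\,S\,\Et\,\epsilon/\epsilon'
\]
with probability at least $1-e^{-u}$. In particular, $\mathrm{Select}(\w^0,R,0,\epsilon)$ has expected excess loss $O(R\Et)=O(R\,\Rt\log^2(2n))$ over $\w^0+RB_2$.
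\end{theorem}

\begin{proof}
The candidates at level $j$ cover $A_{j-1}$, so their smallest score is $\min_{A_{j-1}}h$. The logarithm of their number is at most $2^j$. Apply Lemma~\ref{exp} with $t=2^ju$. Except with probability $e^{-2^ju}$,
\[
\min_{A_j}h-\min_{A_{j-1}}h\le\frac{8Sr_{j-1}}{N\epsilon_j}\,2^{j+1}u=\frac{32uS\,a_{j-1}^2}{N\epsilon_j}.
\]
The failure probabilities sum to at most $e^{-u}$. By the choice of $\epsilon_j$, the right sides sum to at most
\[
\frac{32uS(a_0+\dots+a_J)^2}{N\epsilon'}\le32uS\Et\,\frac{\epsilon}{\epsilon'} .
\]
The output minimizes the penalty on $A_J$, and $f$ varies by at most $2Sr_J$ on $A_J$. Since $2^J>n/2$, we get
\[
h(\hat\w)-\min_{A_J}h\le2Sr_J=2Sa_J^2/2^J\le4S\Et .
\]
Adding the bounds proves the first claim. Integrating over $u$ and using Eq.~\ref{Edef} proves the second.
\end{proof}

\begin{theorem}[Gradient Norm]\label{stat}
Under Assumptions~\ref{a1} and~\ref{a2}, with probability at least $1-\beta$, Algorithm 2 returns a model with
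\[
\|\nabla f(\w^T)\|\le74\,T^2\ln(eT/\beta)\,\Et,\qquad T=\lceil\log_2(2+L\Delta/\Et^2)\rceil .
\]
\end{theorem}

\begin{proof}
By Theorem~\ref{loss} and a union bound, with probability at least $1-\beta$ the $t$-th call has error at most $\gamma S_t=2^{-t}\Delta$ for every $t$. On this event we prove by induction that
\begin{equation}\label{inv}
f(\w^t)\le f(\y)+2\gamma t\,\|\y-\w^t\|+2^{-t}\Delta\qquad\text{for all }\y\in\mathbb R^d .
\end{equation}
The case $t=0$ is the gap bound. For $t\ge1$, let $h(\y)=f(\y)+2\gamma t\|\y-\w^{t-1}\|$. If $\|\y-\w^{t-1}\|\ge S_t$, the induction hypothesis gives
\[
h(\y)\ge f(\w^{t-1})-2^{1-t}\Delta+2\gamma S_t=h(\w^{t-1}).
\]
Thus the ball searched in round $t$ contains a global minimizer of $h$. It follows that $h(\w^t)\le h(\y)+2^{-t}\Delta$ for all $\y$. Since $\|\y-\w^{t-1}\|-\|\w^t-\w^{t-1}\|\le\|\y-\w^t\|$, this proves Eq.~\ref{inv}.

Let $\g=\nabla f(\w^T)$, which we may assume is nonzero. Apply Eq.~\ref{inv} at $\y=\w^T-\eta\g/\|\g\|$ for $\eta>0$. By smoothness,
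\[
\eta\|\g\|-L\eta^2/2\le2\gamma T\eta+2^{-T}\Delta .
\]
Optimizing $\eta$ gives $\|\g\|\le2\gamma T+\sqrt{2L\Delta2^{-T}}\le72uT^2\Et+\sqrt2\,\Et$.
\end{proof}

Smoothness and the initial gap enter this bound only through logarithms. We now turn to the methods with Gaussian noise.

\begin{theorem}[Rates without Model Size]\label{gaussrate}
Let $0<\delta\le1/2$.

\noindent(a) Under Assumptions~\ref{a2} and~\ref{a3}, Algorithm 3 satisfies
\[
\E\|\nabla f(\hat\w)\|^2\le\frac{16\,G\sqrt{L\Delta\,s\ln(1/\delta)}}{N\epsilon}.
\]
(b) Under Assumption~\ref{a4}, Algorithm 4 satisfies
\[
\E\|\nabla f(\hat\w)\|^2\le\frac{20\,G^2\sqrt{\ln|\X|\,\ln(1/\delta)}}{N\epsilon}.
\]
\end{theorem}

\begin{proof}
Write $\g_t=\nabla f(\w^t)$, and let $\E_t$ denote expectation over $Z_t$.

(a) Let $\ell$ be a record loss. Each partial derivative $\partial_c\ell$ is Lipschitz. It is therefore differentiable almost everywhere, and its gradient vanishes almost everywhere on its zero set \cite{eg}. At almost every point, then, at most $s$ diagonal entries of $\nabla^2\ell$ are nonzero, and each is at most $L$. Averaging gives $\operatorname{tr}\nabla^2f\le sL$ almost everywhere.

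For a standard Gaussian vector $Z$ and $\tau>0$, integration by parts gives
\[
\frac{d}{d\tau}\E f(\w+\sqrt\tau Z)=\frac12\E\operatorname{tr}\nabla^2f(\w+\sqrt\tau Z)\le\frac{sL}2 .
\]
Integrating up to $\tau=\sigma^2/L^2$ and using smoothness, we obtain
\[
\E_tf(\w^{t+1})\le f(\w^t-\g_t/L)+\frac{s\sigma^2}{2L}\le f(\w^t)-\frac{\|\g_t\|^2}{2L}+\frac{s\sigma^2}{2L}.
\]
Summing over $t$ gives $\E\|\nabla f(\hat\w)\|^2\le2L\Delta/T+sTG^2\chi^2$. If $\sqrt{L\Delta}\ge G\chi\sqrt s$, this is at most $4G\chi\sqrt{sL\Delta}$, which is the claim. Otherwise $T=1$ and the output is $\w^0$. In that case $\|\nabla f(\w^0)\|^2\le2L\Delta\le2G\chi\sqrt{sL\Delta}$.

(b) There is a distribution $\pi^*$ on $\X$ with $f=\sum_x\pi^*(x)\ell(\cdot,x)$. Let $\Psi_t=\mathrm{KL}(\pi^*\|\pi_t)\ge0$, so that $\Psi_0\le\ln|\X|$. The update rule gives
\[
\Psi_t-\Psi_{t+1}=\frac{\langle\g_t,\hat\g_t\rangle}{G^2}-\ln\sum_x\pi_t(x)\,e^{\langle\nabla\ell(\w^t,x),\hat\g_t\rangle/G^2}.
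\]
By Jensen's inequality and the Gaussian moment generating function, the expectation of the logarithm is at most
\[
\frac{\sigma^2}{2G^2}+\ln\sum_x\pi_t(x)\,e^{\langle\nabla\ell(\w^t,x),\g_t\rangle/G^2}.
\]
Under $\pi_t$, the exponent here has absolute value at most $\|\g_t\|/G$. By the choice of $\w^t$, its mean is at most $\zeta/G$. Hoeffding's lemma bounds the last logarithm by $\zeta/G+\|\g_t\|^2/(2G^2)$. Hence
\[
\E_t[\Psi_t-\Psi_{t+1}]\ge\frac{\|\g_t\|^2-\sigma^2-2\zeta G}{2G^2}.
\]
Summing over $t$ gives
\[
\E\|\nabla f(\hat\w)\|^2\le2G^2\ln|\X|/T+TG^2\chi^2+2\zeta G .
\]
If $\chi\le\sqrt{\ln|\X|}$, this is at most $5G^2\chi\sqrt{\ln|\X|}$, which is the claim. Otherwise the claimed bound exceeds $G^2$ and holds trivially.
\end{proof}

\subsection{Lower Bounds}

The following bounds apply to all private algorithms, with no limit on computation, communication or access to the losses. We take $\w^0=0$.

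\begin{theorem}[Lower Bounds for Every Gradient Set]\label{lower}
There is a universal constant $c_0>0$ such that the following hold for every symmetric convex body $\K$.
\begin{enumerate}
\item[(a)] Let $\delta\le\epsilon/10$. Every $(\epsilon,\delta)$-DP algorithm has expected excess loss at least $c_0R\,\Rt$ over $RB_2$ on some input satisfying Assumption~\ref{a1}.
\item[(b)] Every $\epsilon$-DP algorithm has excess loss at least $c_0R\,\Rt$ over $RB_2$, with probability at least $0.1$, on some convex input satisfying Assumption~\ref{a1}.
\item[(c)] Let $L\Delta\ge G^2$. Every $\epsilon$-DP algorithm has gradient norm at least $c_0\Rt$, with probability at least $0.1$, on some convex input satisfying Assumptions~\ref{a1} and~\ref{a2}.
\end{enumerate}
\end{theorem}

We need two consequences of group privacy. Let $q=\lfloor1/\epsilon\rfloor$, so that $1/2\le q\epsilon\le1$.

\begin{lemma}\label{group}
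(i) Let $\delta\le\epsilon/10$. Suppose that a uniformly random bit, independent of the rest of the input, affects at most $q$ agents. An $(\epsilon,\delta)$-DP algorithm guesses it with probability at most $0.81$.

(ii) Let $k\ge1$ and $m=\lceil k/(4\epsilon)\rceil$. Consider more than $2^{k-1}$ inputs that pairwise differ in at most $m$ agents and have disjoint sets of correct outputs. An $\epsilon$-DP algorithm fails with probability at least $0.1$ on one of them.
\end{lemma}

\begin{proof}
(i) Flipping the bit shows that the success probability $P$ satisfies $P\le e(1-P+q\delta)$. Thus $P\le1.1e/(1+e)<0.81$.

(ii) Suppose not. On the first input, the algorithm lands in the correct sets of the other inputs with total probability at least $2^{k-1}\cdot0.9\,e^{-k/4-1}>0.1$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
For (a) and (b), choose $k$ attaining the maximum in Eq.~\ref{dualrate}, and let $t=e_k^*/2$. Then $kt/(N\epsilon)\gtrsim\Rt$. Take a maximal subset $\{\vv_b\}$ of $B_2$ whose pairwise $\|\cdot\|_*$-distances exceed $t$. The balls of radius $t$ around its points cover $B_2$, so it has more than $2^{k-1}$ points. Below we smooth functions by convolution with a smooth symmetric density. This preserves both Eq.~\ref{lip} and convexity.

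(a) Let $k'=\max\{1,k-1\}$, and index $2^{k'}$ of the points by $b\in\{0,1\}^{k'}$. Put $H=Rt/3$. Let $\phi$ be the function $\max\{0,H-\|\cdot\|_*\}$, smoothed over $\|\cdot\|_*$-radius $H/100$. Then $0\le\phi\le H$ and $\phi(0)\ge0.99H$. The functions $\phi(\cdot-R\vv_b)$ have disjoint supports.

Draw $z\in\{0,1\}^{k'}$ uniformly. For each $i\le k'$, give $q$ agents the loss
\[
-\sum_{b:\,b_i=z_i}\phi(\w-R\vv_b).
\]
This uses $k'q\le N$ agents, and the others receive the zero loss. Assumption~\ref{a1} holds because the supports are disjoint.

Let $\hat b$ index the support that contains the output, choosing it arbitrarily if there is none. Then
\[
f(\hat\w)\ge-\frac{qH}N\,\#\{i:\hat b_i=z_i\},\qquad f(R\vv_z)\le-0.99\,\frac{qHk'}N .
\]
By Lemma~\ref{group}(i), the expected excess loss is at least $0.18\,qHk'/N\gtrsim R\,\Rt$.

(b) Let $m=\lceil k/(4\epsilon)\rceil\le N$. Smooth the norm to obtain a convex $\psi$ with $\|\cdot\|_*\le\psi\le\|\cdot\|_*+Rt/8$. In input $b$, the first $m$ agents hold $\psi(\cdot-R\vv_b)$ and the others hold zero. Excess loss below $mRt/(4N)$ forces $\|\hat\w-R\vv_b\|_*<Rt/2$. These events are disjoint, so Lemma~\ref{group}(ii) applies.

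(c) Now choose $k$ attaining the maximum in Eq.~\ref{rate}. Let $t=e_k/2$ and $m=\lceil k/(4\epsilon)\rceil$. As above, $\K/2$ contains more than $2^{k-1}$ points $\g_b$ at pairwise Euclidean distances above $t/2$. Define
\[
\psi(\w)=\max_{\g\in\K/2}\Big\{\langle\g,\w\rangle-\frac{\|\g\|^2}{2L}\Big\}.
\]
This function is convex. Its gradient is the Euclidean projection of $L\w$ onto $\K/2$, which is $L$-Lipschitz. In input $b$, the first $m$ agents hold $\psi(\w)-\langle\g_b,\w\rangle$ and the others hold $\psi$. All gradients lie in $\K$.

Since $m\g_b/N\in\K/2$, we have $f(0)-\inf f\le\|m\g_b/N\|^2/(2L)\le\Delta$. Moreover,
\[
\nabla f(\hat\w)=\nabla\psi(\hat\w)-m\g_b/N .
\]
The sets of outputs with gradient norm below $mt/(4N)$ are therefore disjoint for different $b$. Lemma~\ref{group}(ii) completes the proof.
\end{proof}

\begin{theorem}[Lower Bound for Sparse Gradients]\label{lower2}
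Let $s\le d$, $N\epsilon\ge\sqrt s$, $\delta\le1/(50N)$ and $L\Delta\ge G^2$. There is a convex record loss, on a set of at most $N2^s+1$ records, for which every input satisfies Assumptions~\ref{a2}--\ref{a4}. Every $(\epsilon,\delta)$-DP algorithm has an input of this form on which
\[
\E\|\nabla f(\hat\w)\|\gtrsim G\min\Big\{\frac{s^{1/4}}{\sqrt{N\epsilon}},\ \frac{\sqrt d}{N\epsilon}\Big\}.
\]
\end{theorem}

\begin{proof}
Let $m=\max\{1,\lfloor\sqrt s/10\rfloor\}$ and $M=\min\{\lfloor N/(mq)\rfloor,\lfloor d/s\rfloor\}\ge1$. Take $M$ disjoint blocks of $s$ coordinates. Put $\kappa=G/(2\sqrt s)$. Define $\psi:\mathbb R\to\mathbb R$ by $\psi(0)=0$ and $\psi'(w)=\max\{-\kappa,\min\{\kappa,Lw\}\}$.

A record consists of a block and a sign vector $z\in\{\pm1\}^s$. Its loss is $\sum_c[\psi(w_c)-\kappa z_cw_c]$, where $c$ ranges over the block. We also include one record with zero loss. These losses vanish at $0$ and are at least $-G^2/(8L)$. Their gradients are $s$-sparse, $L$-Lipschitz and of norm at most $G$.

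For each coordinate $c$, draw $\mu_c$ uniformly from $[-1,1]$. For each block, draw records $z_1,\dots,z_m$ with independent entries of means $\mu_c$, and give each record to $q$ agents. The remaining agents receive the zero loss. Let $\bar z_c=\frac1m\sum_iz_{ic}$ and $\phi_c=\psi'(\hat w_c)/\kappa\in[-1,1]$. Then
\begin{equation}\label{coord}
\partial_cf(\hat\w)=\frac{mq\kappa}N(\phi_c-\bar z_c).
\end{equation}
We claim that $\sum_c\E|\phi_c-\bar z_c|\ge0.14s$ in every block.

If $s<100$, then $m=1$. Round $\phi_c$ to a random sign with mean $\phi_c$. By Lemma~\ref{group}(i), this sign differs from $z_{1c}$ with probability at least $0.19$. Hence $\E|\phi_c-z_{1c}|\ge0.38$.

Suppose now that $s\ge100$. Differentiating the law of the signs gives
\[
\E\Big[\phi_c\sum_i(z_{ic}-\mu_c)\,\Big|\,\mu_c\Big]=(1-\mu_c^2)\,\frac{d}{d\mu_c}\E[\phi_c\mid\mu_c].
\]
Integrating by parts and using $\E[\mu_c\bar z_c]=1/3$, we obtain
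\begin{equation}\label{finger}
\E\Big[\phi_c\sum_i(z_{ic}-\mu_c)\Big]=2\E[\mu_c\phi_c]\ge\frac23-2\E|\phi_c-\bar z_c| .
\end{equation}
Let $Y_i=\sum_c\phi_c(z_{ic}-\mu_c)\le2s$. Define $Y_i'$ in the same way, but run the algorithm with $z_i$ replaced by a fresh copy. Given the means, its output is then independent of $z_i$, so $\E|Y_i'|\le\sqrt s$. Applying group privacy to the events $\{Y_i>y\}$ and integrating over $0\le y\le2s$ gives
\[
\E Y_i\le e(\sqrt s+2sq\delta).
\]
Since $m\le\sqrt s/10$ and $mq\delta\le1/50$, we have $\sum_i\E Y_i\le0.381s$. Comparing this with Eq.~\ref{finger}, summed over the block, proves the claim.

By Eq.~\ref{coord} and the Cauchy--Schwarz inequality,
\[
\E\|\nabla f(\hat\w)\|\ge\frac{\E\|\nabla f(\hat\w)\|_1}{\sqrt{Ms}}\ge0.07\,\frac{Gmq\sqrt M}N .
\]
Finally, $mq\asymp\sqrt s/\epsilon$ and $M\asymp\min\{N\epsilon/\sqrt s,\ d/s\}$.
\end{proof}

Suppose that $0<\delta\le1/(50N)$, $N\epsilon\ge\sqrt s$ and $d\ge N\epsilon\sqrt s$. The gradient norm in Theorem~\ref{gaussrate}(a) is then optimal up to $O(\ln^{1/4}(1/\delta))$ when $G^2\le L\Delta\lesssim G^2$. The same is true of Theorem~\ref{gaussrate}(b), in the worst case over losses, when $|\X|\ge4N^2$ and $s=\lfloor\frac12\log_2|\X|\rfloor$.

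\subsection{Rates for Compressible Gradients}

For $l_p$ balls, the logarithmic gap in Eq.~\ref{Edef} disappears. For $1\le p\le2$, put $\theta=1/p-1/2$ and
\[
\Phi_p=\begin{cases}\min\{1,\ \ln(ed/n)/n\}^{\theta},&n\le d,\\[2pt] d^{1-\theta}/n,&n\ge d.\end{cases}
\]

\begin{coll}[Compressible Gradients]\label{lp}
If $\K=GB_p$ with $1\le p\le2$, then $G\Phi_p\lesssim\Rt$ and $\Et\lesssim G\Phi_p$, with constants depending only on $p$. Consequently, the optimal expected excess loss over a ball of radius $R$ is $\Theta(RG\Phi_p)$ for all $0\le\delta\le\epsilon/10$. If $L\Delta\ge G^2$, the optimal gradient norm under $\epsilon$-DP is $G\Phi_p$ up to the logarithmic factors in Theorem~\ref{stat}.
\end{coll}

\begin{proof}
Sch\"utt's theorem \cite{schutt} states that $e_k\asymp G\min\{1,\ln(ed/k)/k\}^\theta$ for $k\le d$, and that $e_k\asymp G\,2^{-k/d}d^{-\theta}$ for $k\ge d$. Let $m=\min\{n,d\}$. Then $\Rt\ge me_m/n\asymp G\Phi_p$. Since $\theta\le1/2$, the same estimates give
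\[
\frac{ke_k}{me_m}\lesssim\begin{cases}\sqrt{(k/m)\,(1+\ln(m/k))},&k\le m,\\[2pt](k/m)\,2^{-k/m},&m<k\le n.\end{cases}
\]
The square roots of these bounds have a bounded sum over $k=1,2,4,\dots$. By Lemma~\ref{dual}, $r_j\le C_1e_{2^j/C_2}$ when $2^j\ge C_2$, and $r_j\le e_1$ always. Therefore
\[
\Et\lesssim\frac1n\Big(\sum_{j=0}^J\sqrt{2^je_{2^j}}\Big)^2\lesssim\frac{me_m}n .
\]
The remaining claims follow from Theorems~\ref{loss}, \ref{stat} and~\ref{lower}.
\end{proof}

An $s$-sparse gradient of norm at most $G$ lies in $G\sqrt s\,B_1$. Corollary~\ref{lp} and Theorem~\ref{gaussrate}(a) therefore give the last column of Table~\ref{tab}. Taking $\beta=1/n$ in Theorem~\ref{stat} gives its bound in expectation. For constant $s$, Theorem~\ref{lower2} then shows that the optimal expected gradient norm is
\[
\tilde\Theta\Big(G\min\Big\{\frac1{\sqrt{N\epsilon}},\ \frac{\sqrt d}{N\epsilon}\Big\}\Big)
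\]
in every dimension $d\ge s$, provided that $N\epsilon\ge\sqrt s$, $0\le\delta\le1/(50N)$ and $L\Delta\ge G^2$. In this setting, convex and nonconvex losses have the same rate up to logarithms, under both pure and approximate DP.

\section{Conclusion}

With a trusted server, the covering numbers of the set of local gradients determine the cost of user-level privacy up to logarithms. This holds for the excess loss under pure or approximate DP, and for the gradient norm under pure DP. The rates are attained by bounded updates that are selected from coarse to fine. Two questions remain open here. Algorithms 1, 2 and 4 are not efficient, and we do not know when efficient methods can match them. We also do not determine the optimal gradient norm under approximate DP for a general gradient set, including the Euclidean ball.

\begin{thebibliography}{99}\small
\bibitem{az} Z.~Allen-Zhu. How to make the gradients small stochastically: Even faster convex and nonconvex SGD. NeurIPS, 2018.
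\bibitem{arora} R.~Arora, R.~Bassily, T.~Gonz\'alez, C.~Guzm\'an, M.~Menart, and E.~Ullah. Faster rates of convergence to stationary points in differentially private optimization. ICML, 2023. arXiv:2206.00846.
\bibitem{ams} S.~Artstein, V.~Milman, and S.~J.~Szarek. Duality of metric entropy. Annals of Mathematics, 159:1313--1328, 2004.
\bibitem{bst} R.~Bassily, A.~Smith, and A.~Thakurta. Private empirical risk minimization: Efficient algorithms and tight error bounds. FOCS, 2014.
\bibitem{bbns} J.~B{\l}asiok, M.~Bun, A.~Nikolov, and T.~Steinke. Towards instance-optimal private query release. SODA, 2019.
\bibitem{bs} M.~Bun and T.~Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. TCC, 2016.
\bibitem{bsu} M.~Bun, T.~Steinke, and J.~Ullman. Make up your mind: The price of online queries in differential privacy. SODA, 2017.
\bibitem{cheng} A.~Cheng, P.~Wang, X.~S.~Zhang, and J.~Cheng. Differentially private federated learning with local regularization and sparsification. CVPR, 2022. arXiv:2203.03106.
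\bibitem{dr} C.~Dwork and A.~Roth. The Algorithmic Foundations of Differential Privacy. Now Publishers, 2014.
\bibitem{ekeland} I.~Ekeland. On the variational principle. Journal of Mathematical Analysis and Applications, 47:324--353, 1974.
\bibitem{eg} L.~C.~Evans and R.~F.~Gariepy. Measure Theory and Fine Properties of Functions. CRC Press, 1992.
\bibitem{fkt} V.~Feldman, T.~Koren, and K.~Talwar. Private stochastic convex optimization: Optimal rates in linear time. STOC, 2020.
\bibitem{glot} A.~Ganesh, D.~Liu, S.~Oh, and A.~Thakurta. Private (stochastic) non-convex optimization revisited: Second-order stationary points and excess risks. arXiv:2302.09699, 2023.
\bibitem{gtu} A.~Ganesh, A.~Thakurta, and J.~Upadhyay. Universality of Langevin diffusion for private optimization, with applications to sampling from Rashomon sets. COLT, 2023.
\bibitem{ghazi} B.~Ghazi, C.~Guzm\'an, P.~Kamath, R.~Kumar, and P.~Manurangsi. Differentially private optimization with sparse gradients. NeurIPS, 2024. arXiv:2404.10881.
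\bibitem{hr} M.~Hardt and G.~N.~Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS, 2010.
\bibitem{ht} M.~Hardt and K.~Talwar. On the geometry of differential privacy. STOC, 2010.
\bibitem{luw} A.~Lowy, J.~Ullman, and S.~J.~Wright. How to make the gradients small privately: Improved rates for differentially private non-convex optimization. ICML, 2024. arXiv:2402.11173.
\bibitem{mmz} Y.-A.~Ma, T.~V.~Marinov, and T.~Zhang. Dimension independent generalization of DP-SGD for overparameterized smooth convex optimization. Preprint, 2022.
\bibitem{dpfedavg} H.~B.~McMahan, D.~Ramage, K.~Talwar, and L.~Zhang. Learning differentially private recurrent language models. ICLR, 2018.
\bibitem{mt} F.~McSherry and K.~Talwar. Mechanism design via differential privacy. FOCS, 2007.
\bibitem{schutt} C.~Sch\"utt. Entropy numbers of diagonal operators between symmetric Banach spaces. Journal of Approximation Theory, 40:121--128, 1984.
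\bibitem{tran} H.~Tran and A.~Cutkosky. Momentum aggregation for private non-convex ERM. NeurIPS, 2022.
\bibitem{ullman} J.~Ullman. Private multiplicative weights beyond linear queries. PODS, 2015.
\bibitem{dpzero} L.~Zhang, B.~Li, K.~K.~Thekumparampil, S.~Oh, and N.~He. DPZero: Private fine-tuning of language models without backpropagation. ICML, 2024.
\end{thebibliography}

\end{document}
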